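# A Sharp Quorum for Two-Camp Polarization in Directional Vicsek Flocking with Unlimited Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which minorities can permanently break away from a flock in the directional bounded-confidence Vicsek model. We treat the noise-free model with unlimited range, relaxation constant below $1/2$, and radial and tangential thresholds $\epsilon_r,\epsilon_t\in(0,2)$. A split into two camps of sizes $m\le M$ occurs on a set of initial states of positive measure if and only if $m=1$ or $m/M>\epsilon_r^2/4$. The tangential gate between receding camps never closes. In almost every non-antipodal split, it stretches each camp of at least two agents into a front whose width grows as an explicit power of time. The front in turn pulls the two headings together, and this pull is summable exactly when the exponent is below $1/2$. For three or more camps whose headings are more than $\epsilon_r$ apart, all camp sizes occur on open sets of initial states.

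## I. Introduction

Multiagent alignment rules with bounded confidence often produce several groups rather than one, both in opinion dynamics [1] and in Vicsek-type flocking [2], [3]. Under a scalar confidence gate, groups whose headings differ by more than the threshold ignore each other. Their sizes then have no bearing on whether the split survives a small perturbation of the state.

Matrix weights allow groups to disagree while remaining coupled [4]. Jond [5] introduced a Vicsek model that gates the radial and tangential parts of each relative heading separately, and proved flocking for small heading spreads under complete interaction. For unlimited range, [5] also gives a collinear four-agent solution in which two camps recede forever. Its stability is not examined. The companion Cucker–Smale paper [6] proves a cluster convergence result, assuming that the blocks between clusters eventually vanish. Camps with different limiting headings never meet that assumption at unlimited range: their line of sight (LOS) turns toward their relative velocity, which opens the tangential gate fully.

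The closest size-dependent criterion we know is due to Blondel, Hendrickx, and Tsitsiklis [7]; see also [8]. For the Krause model with unit threshold, they show that clusters of weights $m<M$ withstand an added agent of small weight exactly when their distance exceeds $1+m/M$. Bi-cluster flocking at unit speed, in which each cluster stays bounded, is studied in [9].

In this paper, we ask which splits the directional model produces from a set of initial states of positive measure. In contrast with [7], no agent is added, and the size ratio gives an *upper* bound on the distance between camps. In contrast with [9], the camps typically become unbounded. The analysis must handle forces that decay only algebraically, a heading gap that is neutral at linear order, and an update that is discontinuous at coincidences.

There are three contributions, all for zero noise and unlimited range. First, we find the exact quorum for a two-camp split, including the borderline and antipodal cases. Second, we obtain the almost-sure shape and growth exponent of the camps in a non-antipodal split. Third, we show that three or more separated camps need no quorum. The proofs adapt three standard ideas: asymptotic summation of difference equations, the Lyapunov–Perron graph argument, and two-time-scale approximation.

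Section II recalls the model, Section III contains the results and proofs, Section IV gives an example, and Section V concludes.

## II. Directional Vicsek Model

### A. Update Rule

Agent $i\in\{1,\dots,n\}$ has position $p_i\in\mathbb R^2$ and heading $u_i\in\mathbb S^1$. Put $r_{ij}=p_j-p_i$ and $w_{ij}=u_j-u_i$, and let $J$ be rotation by $\pi/2$. Define
$$h_\epsilon(s)=(1-s^2/\epsilon^2)_+^2,\qquad f_r(s)=s\,h_{\epsilon_r}(s),\qquad f_t(s)=s\,h_{\epsilon_t}(s),$$
$$F(r,w)=f_r(e\cdot w)\,e+f_t(Je\cdot w)\,Je,\qquad e=r/|r|.$$
At a coincidence, $F(0,w)=h_{\min(\epsilon_r,\epsilon_t)}(|w|)w$. With zero noise, range $R=\infty$, and the step length scaled to one, the model of [5] is
$$u_i^+=\frac{u_i+\kappa F_i}{|u_i+\kappa F_i|},\qquad p_i^+=p_i+u_i^+,\qquad F_i=\sum_{j\ne i}F(r_{ij},w_{ij}),\tag{1}$$
where $\kappa=\lambda/n$ and $+$ denotes step $k+1$. **Throughout, $0<\lambda<1/2$ and $0<\epsilon_r,\epsilon_t<2$.** The letters $C,c_0$ denote positive constants that may change from line to line.

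Both functions $f=f_r,f_t$ are $C^1$, with $|f|\le1$, $|f'|\le1$, and $|f'(s)-1|\le Cs^2$. Hence $N(r,w)=F(r,w)-w$ satisfies $|N(r,w)|\le C|w|^3$ and, for $r,r'\ne0$,
$$|N(r,w)-N(r',w')|\le C(|w|+|w'|)^2|w-w'|+C|w|^3\min\Big\{1,\frac{|r-r'|}{|r|}\Big\}.\tag{2}$$

### B. Splits and Null Sets

**Definition 1.** Partition the agents into nonempty camps $A,B$ of sizes $n_A=m\le n_B=M$. A trajectory *splits* into these camps if $u_i^k\to U_c$ for all $i\in c$ and $c\in\{A,B\}$, with $U_A\ne U_B$. Its *gap* is $d=|U_A-U_B|$.

Measure always means Lebesgue measure on $(\mathbb R^2\times\mathbb S^1)^n$.

**Lemma 1.** *Preimages of null sets under (1) are null. In particular, almost every trajectory is free of coincidences.*

*Proof.* Off the null set of coincidences, the update is $C^1$. Streaming preserves volume, so the Jacobian determinant is that of the heading update at fixed positions. In heading angles,
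$$|u_i+\kappa F_i|\,\frac{\partial\theta_i^+}{\partial\theta_j}=(Ju_i^+)^{\mathsf T}(\delta_{ij}I-\kappa H_{ij})Ju_j.$$
Here $H$ is a block Laplacian with symmetric edge blocks $\partial_wF$ of norm at most one, so $\|\kappa H\|\le\lambda$. Since $|\kappa F_i|\le\sqrt2\lambda$, we have $u_i^+\cdot u_i\ge\sqrt{1-2\lambda^2}>\lambda$. The matrix is therefore invertible, and the update is a local diffeomorphism off the coincidence set. ∎

## III. Analysis

Define
$$\alpha_c(d)=\frac{(n-n_c)d^2}{4n_c+(n-n_c)d^2},\qquad d_*=\begin{cases}2\sqrt{m/M},&m\ge2,\\2,&m=1.\end{cases}$$
Note that $\alpha_A(d)<1/2$ exactly when $d<2\sqrt{m/M}$, and that $\alpha_B(d)<1/2$ whenever $d<2$. Along a split with gap $d$, we write $\alpha_c=\alpha_c(d)$.

**Theorem 1 (Sharp Quorum).** *Consider (1) and fix the camps $A,B$.*

1. *Every split has $d\ge\epsilon_r$. If $2\le m<M$, the initial states that split with $d\ge d_*$ form a null set.*
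2. *For each nonempty open interval $I\subset(\epsilon_r,d_*)$, a nonempty open set of initial states splits with $d\in I$.*

*Consequently, the initial states that split into $A,B$ have positive measure if and only if*
$$m=1\qquad\text{or}\qquad m/M>\epsilon_r^2/4.$$

**Theorem 2 (Growth of the Camps).** *For almost every initial state that splits with $d<2$, and each camp $c$ with $n_c\ge2$, there are numbers $(\ell_i)_{i\in c}$, not all zero, such that*
$$k^{-\alpha_c}(p_i^k-\bar p_c^k)\to\ell_iJU_c,\qquad k^{1-\alpha_c}(u_i^k-\bar u_c^k)\to\alpha_c\ell_iJU_c.$$
*Bars denote camp means. In particular, the diameter of the camp is asymptotic to a positive multiple of $k^{\alpha_c}$.*

Sections III-A to III-E prove both theorems.

### A. Two-Camp Normal Form

Let $\rho=|\bar p_B-\bar p_A|$, $t=1/\rho$, and $e=t(\bar p_B-\bar p_A)$. For $i\in c$, write
$$p_i-\bar p_c=x_ie+y_iJe,\qquad u_i=\pm\sin\gamma_i\,e+\cos\gamma_i\,Je,$$
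with the upper sign on $B$. Let $\gamma$ be the mean of all $\gamma_i$, and $\gamma_c$ their mean over $c$. Set
$$X=tx,\quad Y=ty,\quad\sigma=\sin\gamma,\quad\tilde\alpha_c=\alpha_c(2\sigma),\quad\varphi_i=\gamma_i-\gamma_c,$$
$$\xi_0=\gamma_B-\gamma_A,\qquad\xi_i=\varphi_i+2\tilde\alpha_cY_i.$$
We write $y_c,Y_c$ for restrictions to a camp. The quantities $x_i,y_i,\xi_i$ sum to zero over each camp. Together with $(\bar p_A,e)$, the variables $(\gamma,\xi,x,y,\rho)$ are smooth coordinates wherever $\rho>0$ and all $\gamma_i\in(0,\pi)$. Errors are measured by
$$z=|\xi|+|Y|,\qquad\delta=z+|X|+t,\qquad E=|\xi|+z\delta.$$

For $i\in A$ and $j\in B$, let $w^r_{ij}$ and $w^t_{ij}$ be the components of $w_{ij}$ along $e_{ij}=r_{ij}/|r_{ij}|$ and $Je_{ij}$. Over these pairs, put
$$\mathcal R=\sum f_r(w^r_{ij}),\qquad g=\max(\epsilon_r-w^r_{ij})_+.$$
Let $N_i$ be the part of $F_i$ made up of the within-camp terms $N(r_{ij},w_{ij})$ and the cross-camp radial terms. We express $N=(N_i)$ in the frame $(e,Je)$.

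The symbol $\mathcal O(\cdot)$ denotes a *smooth* function of $(\gamma,\xi,X,Y,t)$, including at $t=0$, that obeys the indicated bound. The symbol $[N]$ denotes a smooth function of these variables and $N$ that vanishes at $N=0$.

**Lemma 2.** *For $\gamma$ in a compact subinterval of $(0,\pi)$ and $\delta+\mathcal R$ small,*
$$\xi^+=\Lambda(\gamma)\xi+\mathcal O(z\delta)+[N],\tag{3}$$
$$y_c^+=(1+2\sigma\tilde\alpha_ct)\,y_c+\mathcal O(E)+[N],\tag{4}$$
$$x^+=x+\mathcal O(z)+[N],\qquad\rho^+=\rho+2\sigma+\mathcal O(z)+[N],\tag{5}$$
$$\gamma^+=\gamma-Q\cos\gamma+\mathcal O((z+t)E)+[N].\tag{6}$$
*Here $\|\Lambda\|\le\mu<1$ for a constant $\mu$, and*
$$Q=\frac{4\kappa\sigma}{n}\Big[M(1-\tilde\alpha_A)^2|Y_A|^2+m(1-\tilde\alpha_B)^2|Y_B|^2\Big].$$
*The frame turns by the angle $\vartheta=t(\mathcal O(E)+[N])$. Moreover,*
$$w^r_{ij}=2\sigma+O(z),\qquad0\le\mathcal R\le Cg^2,\qquad|N|\le C(z^3+\mathcal R),$$
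*and the term $[N]$ in (6) equals $-\frac{2\kappa}{n}\mathcal R\cos\gamma+O(z^3+\mathcal R\delta+\mathcal R^2)$.*

*Proof.* Let $\tau_i=\partial u_i/\partial\gamma_i$ and $T_i=\tau_i\cdot F_i$. In the old frame, $\gamma_i$ becomes $\hat\gamma_i=\gamma_i+\omega_i$, where
$$\tan\omega_i=\frac{\kappa T_i}{1+\kappa u_i\cdot F_i}.$$
With $\langle\cdot\rangle_c$ denoting a camp mean,
$$\tan\vartheta=\frac{t(\langle\cos\hat\gamma\rangle_B-\langle\cos\hat\gamma\rangle_A)}{1+t(\langle\sin\hat\gamma\rangle_B+\langle\sin\hat\gamma\rangle_A)},\qquad\gamma_i^+=\hat\gamma_i\pm\vartheta.$$
Thus $\vartheta/t$ and the increments of $(\gamma,\xi,x,y,\rho)$ are smooth in $(\gamma,\xi,X,Y,t,N)$. We first evaluate them at $N=0$.

*Step 1: Pair torques.* For $i\in A$ and $j\in B$, the LOS makes the angle $\psi=\arctan\frac{Y_j-Y_i}{1+X_j-X_i}$ with $e$. Put $\beta_{ij}=\gamma_j-\gamma_i+2\psi$. Then
$$w^r_{ij}=\sin(\gamma_j+\psi)+\sin(\gamma_i-\psi),\qquad w^t_{ij}=-2\sin\frac{\gamma_i+\gamma_j}{2}\sin\frac{\beta_{ij}}2.$$
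The pair contributes $-f_t(w^t_{ij})\sin(\gamma_i-\psi)$ to $T_i$ and $f_t(w^t_{ij})\sin(\gamma_j+\psi)$ to $T_j$. A campmate $l$ contributes $\sin(\gamma_l-\gamma_i)$ to $T_i$. The within-camp terms cancel in the total, which leaves the exact identity
$$\sum_iT_i=-2\sum_{i\in A,\,j\in B}h_{\epsilon_t}(w^t_{ij})\sin(\gamma_i+\gamma_j)\sin^2\frac{\beta_{ij}}2.\tag{7}$$

*Step 2: Linear terms.* Since $\beta_{ij}=\xi_0+\varphi_j-\varphi_i+2(Y_j-Y_i)+\mathcal O(z\delta)$,
$$T_i=-(m+M\sigma^2)\xi_i+M\sigma^2\xi_0+\mathcal O(z\delta)\quad(i\in A),$$
$$T_j=-(M+m\sigma^2)\xi_j-m\sigma^2\xi_0+\mathcal O(z\delta)\quad(j\in B).$$
Also $F_i=\mathcal O(z)$. Hence $\omega_i=\kappa T_i+\mathcal O(zE)$ and $\vartheta=t\,\mathcal O(E)$.

Streaming changes $y_i$ by $-\sigma\varphi_i+\mathcal O(E)=2\sigma\tilde\alpha_cY_i+\mathcal O(E)$. It changes $x_i$ by $\mathcal O(z)$ and $\rho$ by $2\sigma+\mathcal O(z)$. Rotating the frame changes the offsets by $\mathcal O(E\delta)$. This proves (4) and (5).

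*Step 3: Quadratic term.* We have $\beta_{ij}=2(1-\tilde\alpha_B)Y_j-2(1-\tilde\alpha_A)Y_i+\mathcal O(E)$. By (7),
$$\sum_i T_i=-\sigma\cos\gamma\sum\beta_{ij}^2+\mathcal O(z^3).$$
The products $Y_iY_j$ sum to zero, and (6) follows. Now $\tilde\alpha_c^+Y_c^+=\tilde\alpha_cY_c+\mathcal O(z\delta)$, so Step 2 gives (3). The matrix $\Lambda$ is diagonal, with entries $1-\lambda\sigma^2$ and $1-\kappa(n_c+(n-n_c)\sigma^2)$.

*Step 4: Residual forces.* Restoring $N$ adds $\frac\kappa n\sum\tau_i\cdot N_i+O(|N|\delta+|N|^2)$ to $\gamma^+$. Each cross-camp pair contributes $-(2\cos\gamma+O(\delta))f_r(w_{ij}^r)$ to this sum, and the within-camp terms are $O(z^3)$. ∎

Along a split, $p_i^k/k\to U_c$. Hence $\delta\to0$, $\rho/k\to d$, and $\gamma\to\gamma_\infty$ with $2\sin\gamma_\infty=d$. For $i\in A$, the force $F_i$ tends to $Mh_{\epsilon_r}(d)(U_B-U_A)$, which must be parallel to $U_A$. So $h_{\epsilon_r}(d)=0$ or $d=2$. In either case,
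$$d\ge\epsilon_r.\tag{8}$$
Therefore $\mathcal R\to0$, and Lemma 2 applies at all late times.

### B. Files, Fronts, and Exceptional Splits

Call a camp a *file* if $y_c^k\to0$, so that it lines up along the axis between the camps. Call it a *front* if $k^{-\alpha_c}y_c^k$ has a nonzero limit. A single agent is a file, as are both camps in the example of [5].

**Proposition 1.** *In every split with $d<2$, each camp is a file or a front, and every front has $\alpha_c<1/2$. Let $\bar\alpha$ be the largest exponent of a front, or $0$ if there is none. Then*
$$\delta\le k^{\bar\alpha-1+o(1)},\qquad|\xi|\le k^{2\bar\alpha-2+o(1)},\qquad g\le k^{-2+o(1)}.$$

*Proof.* After a reflection, we may assume $\gamma_\infty<\pi/2$.

*Step 1: Dissipation.* At late times, Lemma 2 and Young's inequality give
$$\gamma^+\le\gamma-c_0(|Y|^2+\mathcal R)+C|\xi|^2+Ct^2,\qquad|\xi^+|^2\le\mu|\xi|^2+C(z^2\delta^2+\mathcal R^2).$$
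For a large constant $C_0$, the function $\mathcal V=\gamma+C_0|\xi|^2$ therefore satisfies
$$\mathcal V^+\le\mathcal V-c_0(z^2+\mathcal R)+Ct^2.\tag{9}$$
Summing from $k$ onward,
$$c_0\sum_{l\ge k}(z_l^2+\mathcal R_l)\le\gamma^k-\gamma_\infty+C|\xi^k|^2+C/k.\tag{10}$$

*Step 2: Dichotomy.* By (10), $z\in\ell^2$ and $\mathcal R\in\ell^1$. Cesàro means of an $\ell^2$ sequence lie in $\ell^2$ by Hardy's inequality. Thus (5) gives $X\in\ell^2$, and so $\delta\in\ell^2$. It follows that $z\delta\in\ell^1$ and, by (3), that $\xi\in\ell^1$. The errors in (4) are therefore summable.

Let $\Pi_c^k$ be the product of the factors $1+2\sigma\tilde\alpha_ct$ from a fixed late time to $k-1$. It is increasing and equals $k^{\alpha_c+o(1)}$. By (4), $y_c^k/\Pi_c^k$ converges to some $\zeta_c$. If $\zeta_c=0$, then
$$|y_c^k|\le C\sum_{l\ge k}(E_l+\mathcal R_l)\to0,\tag{11}$$
and $c$ is a file.

*Step 3: The exponent.* Suppose $\zeta_c\ne0$. By (10), $\tilde\alpha_c\ge\alpha_c-C(|\xi|^2+1/k)$. By (5), the sequence $\log(\rho^+/\rho)-2\sigma t$ is summable. Hence $\Pi_c^k\ge c_0k^{\alpha_c}$ and $z^2\ge c_0k^{2\alpha_c-2}$. Since $z\in\ell^2$, we conclude that $\alpha_c<1/2$.

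*Step 4: Rates.* Define $\bar\alpha$ using the camps with $\zeta_c\neq0$, so that $|Y|\le k^{\bar\alpha-1+o(1)}$. By (8) and (10),
$$g\le C(\gamma_\infty-\gamma)_++Cz\le C(z+1/k).\tag{12}$$
Thus $|\xi^+|\le\mu|\xi|+Cz\delta+Ck^{-2}$. Since $\delta\to0$, this first gives $z\le k^{\bar\alpha-1+o(1)}$. Equation (5) gives the same bound for $\delta$. Substituting again yields $E+\mathcal R\le k^{2\bar\alpha-2+o(1)}$.

By (6), $|\gamma^k-\gamma_\infty|\le k^{2\bar\alpha-1+o(1)}$. Therefore $\Pi_c^k/k^{\alpha_c}$ has a positive limit, and each camp with $\zeta_c\ne0$ is a front.

*Step 5: Radial gates.* If there is a front, (10) gives $\gamma^k-\gamma_\infty\ge c_0k^{2\bar\alpha-1}$. This dominates $z$, so eventually $w^r_{ij}>d$ and $g=0$.

If there is no front, (11) and Step 4 give $z\le k^{-2+o(1)}$. In (6), the terms involving $Q$ and $\mathcal R$ are nonpositive in total, so $\gamma^+-\gamma\le C(z+t)E\le k^{-3+o(1)}$. Summing and using the first inequality in (12) gives $g\le k^{-2+o(1)}$. ∎

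**Definition 2.** A split is *exceptional* if there is a rational $a\in(0,1)$ such that, for large $k$,
$$\delta\le k^{-a},\qquad|\xi|+g\le k^{-2a},\tag{13}$$
and one of the following holds.

- *Type I:* $a>1/2$, some camp of at least two agents is a file, and every camp that is not a file has $\alpha_c<1-a$.
- *Type II:* $d=2$, both camps have $\alpha_c<1-a$, and $|Y|^2\ge k^{-2.1a}$ for large $k$.

By Proposition 1, a split with $d<2$ that contains a file of at least two agents has type I. Any rational $a\in(1/2,1-\bar\alpha)$ will do.

**Proposition 2.** *If $2\le m<M$, every split with $d=2$ is exceptional.*

*Proof.* Here $g=0$ eventually, and $\alpha_B=m/n<1/2<\alpha_A=M/n$. Lemma 2 gives
$$|\xi^+|\le\mu|\xi|+o(z),\qquad Y_c^+=\Big(1-\frac{1-\alpha_c}{k}\Big)Y_c+\frac{O(|\xi|)+o(z)}k.$$
If $|\xi|\ge|Y|$ at all late times, then $z$ decays exponentially and $\delta=O(1/k)$. Both camps are files, and the split has type I.

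Otherwise $|\xi|<|Y|$ at an arbitrarily late time. By the displayed recurrences this inequality persists, and $|\xi|/|Y|\to0$. The error in the second recurrence is then $o(|Y|/k)$. Since $\alpha_A>\alpha_B$, the inequality $|Y_A|\ge|Y_B|$ also persists once it holds at a late time. So one camp $c$ eventually has the larger norm, and $|Y|=k^{\alpha_c-1+o(1)}$. By (5) and (3),
$$\delta=k^{\alpha_c-1+o(1)},\qquad E\le k^{2\alpha_c-2+o(1)}.$$

If $c=A$, the split has type II, with $a$ slightly below $1-\alpha_A$. If $c=B$, then $E$ is summable, so $y_A/\Pi_A$ converges as in Proposition 1. Its limit is zero because $|y_A|\le k^{\alpha_B+o(1)}$. By (11), $A$ is a file, and the split has type I. ∎

### C. Control of Near-Coincidences

To compare two trajectories using (2), we must control campmates that come very close to each other.

**Lemma 3.** *Along a coincidence-free split, any two campmates satisfy, for large $k$,*
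$$|w_{ij}|^3/|r_{ij}|\le Cz^2/k+Ce^{-c_0k}.$$

*Proof.* Fix a camp $c$ and write $r=r_{ij}$, $w=w_{ij}$ for a pair in it. Then $r^+=r+w^+$.

*Step 1: Pair equation.* In $F_j-F_i$, the linear within-camp terms sum to $-n_cw$. Since $f_r'(d)=0$ and $f_t'(0)=1$, each agent of the other camp contributes $-(Je\cdot w)Je+o(|w|)+O(|r|/k)$. The derivative of the normalization tends to the projection onto $JU_c$. Also, $w$ is parallel to $JU_c$ up to $o(|w|)$, and $(Je\cdot JU_c)^2\to d^2/4$. Using (2) for the remaining terms,
$$|w^+-\mu_cw|\le o(|w|)+\frac{C|r|}k+C\sum_{l\in c\setminus\{i,j\}}|w_{il}|^3\min\Big\{1,\frac{|r|}{|r_{il}|}\Big\},\tag{14}$$
where $\mu_c=1-\kappa(n_c+(n-n_c)d^2/4)\in(0,1)$.

Choose $\eta>0$ so that $\mu_\pm=\mu_c\pm\eta$ satisfy $\mu_+<1-\eta$ and $\mu_+^3<\mu_-$. At a given time, call a pair *fast* if $|w|\ge\eta|r|$ and *slow* otherwise.

*Step 2: Undisturbed pairs.* Suppose that a pair satisfies
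$$w^+=\mu_cw+o(|w|+|r|).\tag{15}$$
If it is slow at a late time, then $|w^+|\le\mu_+\eta|r|$ and $|r^+|\ge(1-\eta)|r|$, so it stays slow. Otherwise it is fast at all late times. Then $w$ and $r$ decay exponentially, and
$$r^k=-\sum_{l>k}w^l=-\frac{\mu_c}{1-\mu_c}w^k+o(|w^k|).$$
In both cases $|w|/|r|$ is bounded.

*Step 3: Every pair satisfies (15).* Let $\mathcal B$ be the set of pairs for which $|w|/|r|$ is unbounded. Let $V_k$ be the largest $|w|$ among pairs of $\mathcal B$ that are fast at time $k$, or $0$ if there are none. By (14), every pair satisfies
$$|w^+-\mu_cw|\le o(|w|+|r|)+CV^3.\tag{16}$$

A pair that is fast at time $k+1$ has $|r|\le(1+1/\eta)|w^+|$. Hence
$$(1-o(1))|w^+|\le(\mu_c+o(1))|w|+CV^3.$$
If it was slow at time $k$, then $|w|\le(1+\eta)|w^+|$, and so $|w^+|\le CV^3$. If it was fast and lies in $\mathcal B$, then $|w|\le V$. Since $V\to0$, we obtain $V^+\le\mu_+V$ at late times.

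Suppose $\mathcal B\ne\emptyset$. Take a late time $k_1$ with $V_{k_1}>0$ and a pair attaining this value. For that pair, put $W=\max\{|w|,\eta|r|\}$. As long as $V^3\le V_{k_1}^2W$, inequality (16) gives $W^+\ge\mu_-W$: use $|w^+|$ when the pair is fast and $|r^+|$ when it is slow. By induction,
$$V_k^3/W_k\le V_{k_1}^2(\mu_+^3/\mu_-)^{k-k_1}\to0.$$
The pair thus satisfies (15), and Step 2 contradicts its membership in $\mathcal B$. So $\mathcal B=\emptyset$, and (16) reduces to (15).

*Step 4: The rate.* Let $H$ be the maximum of $|w|/|r|$ over the eventually slow pairs. For every other pair, $|w|^3/|r|$ is exponentially small. Inequality (14) now gives $H^+\le\frac{\mu_+}{1-\eta}H+C/k$, so $H=O(1/k)$. Since $|w|\le Cz$, the lemma follows. ∎

### D. Exceptional Splits Have Measure Zero

We use an elementary fact. If $v^{k+1}=(1+q_k)v^k+f_k$ with $q_k>0$ and $v^k\to0$, then
$$|v^k|\le\sup_{l\ge k}|f_l|/q_l.\tag{17}$$
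Otherwise $|v^l|$ would be positive and nondecreasing for $l\ge k$.

**Proposition 3.** *The initial states of exceptional splits form a null set.*

*Proof.* In type I, call the coordinates $y_c$ of the files *dependent*. In type II, call $\gamma$ dependent. The other coordinates among $(\gamma,\xi,x,y,\rho)$ are *free*. We show that, at a late time and within each of countably many classes, the dependent coordinates are a Lipschitz function of the free ones.

*Step 1: Uniform classes.* By Lemma 1, discard trajectories with coincidences. Fix the type, the exponent $a$, the set of files, and integers $L,k_0$. Consider the exceptional trajectories that satisfy, for all $k\ge k_0$, the bounds of Definition 2 and the following:

- $\epsilon_rk/2\le\rho\le3k$ and $\sigma\ge\epsilon_r/4$;
- $\rho|w_{ij}|^3\le Lk^{-2a}|r_{ij}|$ for campmates;
- $|y_c|\le1$ if $y_c$ is dependent, and $2\sigma\tilde\alpha_ct\le(1-a)/k$ if it is free;
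- $g=0$ in type II.

By Lemma 3, these classes cover all remaining exceptional trajectories. They increase with $k_0$, so we may take $k_0$ large in terms of $a$ and $L$. Below, $C$ is independent of $k_0$, and $o(1)$ tends to zero as $k_0\to\infty$, uniformly over the class and over $k\ge k_0$.

*Step 2: Differences.* Take $b=(a+1/2)/2$ in type I and $b=3a/4$ in type II. For two trajectories of one class, let $D_v$ be the norm of the difference in a quantity $v$. With suprema over $k\ge k_0$, set
$$S_\gamma=\sup D_\gamma,\qquad S_\rho=\sup D_\rho/k,\qquad S_\xi=\sup k^{2b}D_\xi,$$
$$S_x=\sup k^{b-1}D_x,\qquad S_y=\sup k^{b-1}D_y.$$
Their sum $S$ is finite by (13). Moreover,
$$D_\xi+D_X+D_Y+D_t\le Ck^{-b}S,\qquad D_Y\le Ck^{-b}S_y+Ck^{-a}S.$$

By Taylor's theorem, the smooth remainders in Lemma 2 have the forms below. Their differences are then bounded using (13).

| Remainder | Form | Bound on the difference |
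|---|---|---|
| $\mathcal O(z)$ | $\xi\cdot\mathcal O(1)+Y\cdot\mathcal O(1)$ | $k^{-b}(CS_y+o(1)S)$ |
| $\mathcal O(z\delta)$ and $Q$ | $\mathcal O(\delta^2)$ | $Ck^{-a-b}S$ |
| $\mathcal O(E)$ | $\xi\cdot\mathcal O(1)+\mathcal O(\delta^2)$ | $Ck^{-2b}S$ |
| $\mathcal O((z+t)E)$ | $\xi\cdot\mathcal O(\delta)+\mathcal O(\delta^3)$ | $Ck^{-a-2b}S$ |

For the within-camp part of $N$, apply (2) in the moving frames, with $r_{ij}$ replaced by $r_{ij}/\rho$. The difference is at most $Ck^{-2a-b}S$. For the radial part, $f_r$ and $f_r'$ are $O(k^{-2a})$ between the two arguments, so the difference is at most $Ck^{-2a}S$. Also $|N|\le Ck^{-3a}$. Hence each term $[N]$ has difference at most $Ck^{-2a}S$, and at most $Ck^{-2a-b}S$ in type II.

*Step 3: Forward estimates.* Let $\Delta$ be the distance between the free coordinates at time $k_0$. Call a quantity *controlled* if it is at most $C_{k_0}\Delta+o(1)S$, where $C_{k_0}$ may depend on $k_0$.

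By (3), $D_\xi^+\le\mu D_\xi+Ck^{-a-b}S$. Since $b<a$, $S_\xi$ is controlled. By (4), the difference $v=y_c-y_c'$ satisfies
$$v^+=(1+2\sigma\tilde\alpha_ct)v+f,\qquad|f|\le C(|y_c'|/k+k^{-2b})S.\tag{18}$$
If $y_c$ is free, then $|v^+|\le(1+\frac{1-a}k)|v|+o(1)k^{-b}S$. Since $1-a<1-b$, the quantity $\sup k^{b-1}|v|$ is controlled.

*Step 4: Type I.* Here $b>1/2$. Equation (6) gives $D_\gamma^+\le D_\gamma+Ck^{-a-b}S$, so $S_\gamma$ is controlled. For a file, (18) has $|f|\le CS/k$, $2\sigma\tilde\alpha_ct\ge c_0/k$, and $v\to0$. By (17), $|v|\le CS$, so $\sup k^{b-1}|v|=o(1)S$. Hence $S_y$ is controlled.

*Step 5: Type II.* Here $S_y$ is controlled by Step 3. Put $G=\gamma-\pi/2$, which tends to zero. By (6),
$$G^+=G+Q\sin G+O(k^{-3a}),\qquad Q\ge c_0k^{-2.1a}.$$
So (17) gives $|G|\le Ck^{-0.9a}$ on both trajectories. The difference $v=G-G'$ then satisfies $v^+=(1+q)v+f$, with $q\ge Q/2$ and
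$$|f|\le|Q-Q'|\,|G'|+Ck^{-a-2b}S\le Ck^{-2.5a}S.$$
Applying (17) again gives $D_\gamma\le Ck^{-0.4a}S$. Hence $S_\gamma$ is controlled.

*Step 6: Conclusion.* In both types, (5) gives
$$D_x^+\le D_x+k^{-b}(CS_y+o(1)S),\qquad D_\rho^+\le D_\rho+2S_\gamma+o(1)S.$$
So $S_x$ and $S_\rho$ are controlled too. Thus $S$ is controlled, and $S\le2C_{k_0}\Delta$ for large $k_0$.

At time $k_0$, the class therefore lies in a Lipschitz graph over the free coordinates and $(\bar p_A,e)$. There is at least one dependent dimension, so this graph is null. Lemma 1 carries the conclusion back to time zero. ∎

### E. Proofs of the Two-Camp Theorems

*Proof of Theorem 1.* The bound $d\ge\epsilon_r$ is (8). Let $2\le m<M$. If $d_*\le d<2$, then $\alpha_A\ge1/2$, so $A$ is a file by Proposition 1 and the split is exceptional. If $d=2$, it is exceptional by Proposition 2. Proposition 3 now proves part 1.

For part 2, choose a nondegenerate compact interval $\Gamma\subset(0,\pi/2)$ with $2\sin\Gamma\subset I$. Choose $\nu\in(0,1/2)$ such that $\tilde\alpha_c<\nu$ on $\Gamma$ for every camp with $n_c\ge2$. Consider the inequalities
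$$\rho>\rho_0,\qquad|\xi|<1/\rho,\qquad|y|<\rho^\nu,\qquad|x|<C_1\rho^\nu.\tag{19}$$
For $\gamma\in\Gamma$ and $\rho_0$ large, they imply $g=0$, $z\le2\rho^{\nu-1}$, and $z\delta=o(1/\rho)$. They also imply
$$(\rho^+)^\nu=\rho^\nu+(2\sigma\nu+o(1))\rho^{\nu-1}.$$
Take $C_1$ large and then $\rho_0$ large. By (3)–(5), the inequalities (19) persist while $\gamma\in\Gamma$.

By (6), the total variation of $\gamma$ during that time is $O(\sum\rho^{2\nu-2})=O(\rho_0^{2\nu-1})$. Hence $\gamma$ never leaves $\Gamma$ if it starts in the open middle third, and it converges. Also $z\to0$ and $\sum|\vartheta|<\infty$, so the trajectory splits with $d\in I$. These initial conditions define a nonempty open set.

Finally, $\epsilon_r<d_*$ holds exactly when $m=1$ or $m/M>\epsilon_r^2/4$. If it fails, then $2\le m<M$ and every split has $d\ge d_*$. ∎

*Proof of Theorem 2.* By Propositions 1 and 3, outside a null set each camp with $n_c\ge2$ is a front, say $k^{-\alpha_c}y_i\to\zeta_i$. Moreover $\xi=o(1/k)$. Hence $k^{1-\alpha_c}\varphi_i\to-2\alpha_c\zeta_i/d$. The vectors $\tau_i$, $i\in c$, have a common limit $\pm JU_c$, which gives the limit for the headings. Summation gives the limit for the positions. ∎

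The next result describes what happens to nearly polarized camps whose gap is too large.

**Corollary 1.** *Let $2\le m<M$ and $\max\{\epsilon_r,d_*\}<d_1<d_0<2$, and let $s>0$ be sufficiently small. Almost every state with*
$$d_1<2\sin\gamma<d_0,\qquad|X|,|Y|,t\le s,\qquad|\xi|\le s^{3/2}$$
*reaches $2\sin\gamma<d_1$ in finite time. Until then, $\delta=O(s)$ and every cross-camp radial gate is closed.*

*Proof.* Reflect so that $\gamma<\pi/2$. While $2\sin\gamma\ge d_1$ and $\delta=O(s)$, we have $g=0$ and
$$|Y^+|\le(1-c_0t)|Y|+CtE,\qquad|X^+|\le(1-c_0t)|X|+Ctz.$$
Together with (3) and (5), these preserve the bounds $|Y|,t\le s$, $|\xi|\le s^{3/2}$, and $|X|\le C_1s$ for a large fixed $C_1$.

Inequality (9) holds for small $\delta$ while $\gamma$ is bounded away from $\pi/2$. It shows that $\gamma$ rises by at most $O(s)$, so it continues to hold. If $2\sin\gamma\ge d_1$ forever, (9) shows that $z\in\ell^2$ and that $\gamma$ converges. Then $\sum|\vartheta|\le C\sum tz<\infty$, so the trajectory splits with $d>d_*$. By Theorem 1, such initial states form a null set. ∎

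### F. Three or More Camps

**Theorem 3 (No Quorum).** *Partition the agents into $K\ge3$ nonempty camps of any sizes. Assign them unit vectors $U_c^*$ at pairwise distances greater than $\epsilon_r$. For every $\eta>0$, there is a nonempty open set of initial states of (1) for which the headings of each camp $c$ converge to a common limit within $\eta$ of $U_c^*$.*

*Proof.* Start the clock at a large time and put $q_i=p_i/k$, so that $q_i^+=q_i+(u_i^+-q_i)/(k+1)$. Take reference headings $U_i$ that are constant on camps and close to the $U_c^*$. Let $\phi_i$ be the angle from $U_i$ to $u_i$, write $q_i=U_i+a_iJU_i+b_iU_i$, and set $s=|\phi|+|a|+|b|$. All estimates are uniform in the reference.

*Step 1: Linearization.* For small $s$, the cross-camp radial gates are closed. Since $e_{ij}$ is parallel to $q_j-q_i$,
$$w^t_{ij}=Je_{ij}\cdot\big((u_j-q_j)-(u_i-q_i)\big).$$
Consequently,
$$\phi^+=\phi-\kappa\big[(\mathsf L+\mathsf S)\phi-\mathsf Sa-\mathsf Wb\big]+O(s^2),$$
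where $\mathsf W$ is a bounded matrix and the symmetric matrices $\mathsf L,\mathsf S$ are given by sums over unordered pairs:
$$\phi^{\mathsf T}\mathsf L\phi=\sum_{\text{same camp}}(\phi_i-\phi_j)^2,\qquad\phi^{\mathsf T}\mathsf S\phi=\sum_{\text{different camps}}\frac{|U_i-U_j|^2}4(\phi_i+\phi_j)^2.$$
Every agent lies in a triangle whose vertices belong to three different camps, so $\mathsf S\succ0$. Each summand is at most $|\phi_iU_i-\phi_jU_j|^2$, so $\mathsf P=\mathsf L+\mathsf S\preceq nI$. Thus $\|I-\kappa\mathsf P\|\le\mu<1$.

*Step 2: Slow equation.* Consider
$$\dot a=-\mathsf P^{-1}\mathsf La+\mathsf P^{-1}\mathsf Wb,\qquad\dot b=-b.\tag{20}$$
The matrix $\mathsf P^{-1}\mathsf L$ is self-adjoint and nonnegative for the inner product defined by $\mathsf P$. Its kernel consists of the camp-constant vectors. So solutions of (20) are bounded by a constant times their initial norm, and converge at a uniform exponential rate to some $(a_\infty,0)$ with $a_\infty$ camp-constant. Note that $\mathsf P^{-1}\mathsf Sa_\infty=a_\infty$.

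*Step 3: One time window.* Fix a large integer $T$, and suppose $s\le s_0$ at time $k$. Put $\zeta=\phi-\mathsf P^{-1}(\mathsf Sa+\mathsf Wb)$. While $s\le C_2s_0$,
$$|\zeta^+|\le\mu|\zeta|+O(s_0^2+s_0/k).$$
For $k\le l\le Tk$, the pair $(a,b)$ is therefore an Euler scheme for (20), with steps $1/(l+1)$ and total perturbation $O_T(s_0^2+s_0/k)$. By the discrete Grönwall inequality, it stays within $O_T(s_0^2+s_0/k)$ of the solution at time $\log(l/k)$.

Take $C_2$ and $T$ large, and then $s_0$ and $1/k$ small. The bound $s\le C_2s_0$ then holds throughout the window. At time $Tk$, the vector $(\phi,a,b)$ is within $s_0/4$ of $(a_\infty,a_\infty,0)$. Rotating each $U_i$ by $a_{\infty,i}=O(s_0)$ gives a new camp-constant reference with $s\le s_0/2$.

Iterating over successive windows, the references converge, with total movement $O(s_0)$, and $s\to0$. The initial condition $s<s_0$ defines a nonempty open set. ∎

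## IV. Numerical Example

The following values are computed from the theorems; no simulation is used. Take $n=100$, $\lambda=0.4$, and $\epsilon_r=\epsilon_t=0.85$ as in [5], but with unlimited range. The critical ratio is $\epsilon_r^2/4=0.180625$.

| Camp sizes | Positive measure? | Interval $(\epsilon_r,d_*)$ |
|---|---|---|
| $1+99$ | yes | $(0.85,\ 2)$ |
| $2+98$ to $15+85$ | no | empty |
| $16+84$ | yes | $(0.85,\ 0.873)$ |
| $20+80$ | yes | $(0.85,\ 1)$ |
| $50+50$ | yes | $(0.85,\ 2)$ |
| $1+2+97$ | yes | not applicable |

A single agent can leave this flock for good, while a pair almost surely cannot. The pair can leave if one more agent departs in a third direction. The four-agent example of [5] has $m=M$ and $d=2$, so both of its exponents equal the critical value $1/2$.

## V. Discussion and Conclusion

We determined which two-camp splits of the noise-free, unlimited-range directional Vicsek model occur with positive probability. The tangential channel widens a camp like $k^{\alpha_c}$, and the resulting spread of bearings closes a non-antipodal gap at a rate of order $k^{2\alpha_c-2}$. Summability of this rate gives the quorum $m/M>\epsilon_r^2/4$. Although the tangential channel causes the effect, neither the quorum nor the exponents depend on $\epsilon_t$ or $\lambda$ within the stated ranges. A single agent escapes because it has no width, and a third camp removes the neutral direction along which the gap drifts.

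Unlimited range is essential to the permanent statements, since camps that leave a finite range stop interacting. A finite-range trajectory agrees with (1) until its diameter exceeds $R$. Corollary 1 therefore still describes almost every one of its initial states once $R$ is large enough, depending on that state.

We do not claim that headings always converge. We also do not determine whether a minority below quorum is absorbed, fragments, or keeps moving irregularly after the radial gates reopen. That question, and the effect of noise, remain open.

## References

[1] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: Models, analysis and simulation," *J. Artif. Soc. Soc. Simul.*, vol. 5, no. 3, 2002.

[2] T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen, and O. Shochet, "Novel type of phase transition in a system of self-driven particles," *Phys. Rev. Lett.*, vol. 75, pp. 1226–1229, 1995.

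[3] M. Romensky, V. Lobaskin, and T. Ihle, "Tricritical points in a Vicsek model of self-propelled particles with bounded confidence," *Phys. Rev. E*, vol. 90, 063315, 2014.

[4] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[5] H. B. Jond, "Directional bounded-confidence matrix alignment in Vicsek flocking," arXiv:2611.02189, 2026.

[6] H. B. Jond, "Directional bounded-confidence Cucker–Smale flocking," arXiv:2611.02173, 2026.

[7] V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis, "On Krause's multi-agent consensus model with state-dependent connectivity," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009; arXiv:0807.2028.

[8] F. Ceragioli and P. Frasca, "Continuous-time discontinuous equations in bounded confidence opinion dynamics," arXiv:1010.0066, 2010.

[9] J. Cho, S.-Y. Ha, F. Huang, C. Jin, and D. Ko, "Emergence of bi-cluster flocking for agent-based models with unit speed constraint," *Anal. Appl.*, vol. 14, 2016.
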